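# Enumerating All States Is Essentially Optimal for Slow Complete SIS Networks under SETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Péron et al. proposed two algorithms for managing complete Susceptible-Infected-Susceptible (SIS) networks whose $N$ nodes rarely change state. One has a performance guarantee but lists all $2^N$ states. The other is polynomial but has no guarantee. We show that, under the Strong Exponential Time Hypothesis (SETH), there is essentially nothing in between in the worst case. We consider networks with directed, heterogeneous transmission, spontaneous clearance at some nodes, and one managed node per step. They are slow enough that the *Neighbor* algorithm, allowing one change per step, is near-optimal in time $2^N N^{O(1)}$. For every $\varepsilon>0$ and $c\ge1$, there is a polynomial bound on the horizon for which no $O((2-\varepsilon)^N)$-time algorithm can tell whether a target node can be protected for a fraction $1-N^{-c}$ of the discounted horizon or for at most a fraction $N^{-c}$. Under the randomized form of SETH, no offline or online algorithm of that speed can guarantee a fraction $N^{-c}$ of the optimal value, for containment or for eradication. The proof encodes a sparse formula with $n$ variables in a network with only slightly more than $n$ nodes.

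## KEYWORDS

Markov decision process; Susceptible-Infected-Susceptible networks; Curse of dimensionality; Strong Exponential Time Hypothesis; Hardness of approximation

## 1 INTRODUCTION

A Markov decision process (MDP) with $N$ binary state variables has $2^N$ states, and dynamic programming visits all of them. Applications usually have additional structure, and one hopes to use it to visit far fewer. SIS networks, a standard model for managing pests and diseases [4], seem especially promising. Their nodes interact only in pairs, infestation only promotes further infestation, and a small budget leaves few actions to compare.

In this paper we show that, under SETH, this structure does not lower the base 2 of the exponential in the worst case. This remains true when nodes change state very rarely and only a very weak guarantee is required.

### 1.1 Motivation: the *Neighbor* and *Continuous* algorithms

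Péron, Bartlett, Becker, Helmstedt and Chadès [14] studied how to keep an invasive mosquito from reaching mainland Australia through a complete network of islands. Because islands seldom change state, their *Neighbor* algorithm ignores transitions in which more than $K$ nodes change. It has an error bound and shortens the sum over future states, but it still lists all current states. Their *Continuous* algorithm lists no states but has no error bound. They suggest developing an online *Neighbor* algorithm, and adapting other methods to slow dynamics.

We determine how far such improvements can go. We work with slow complete networks that have a polynomial horizon, one managed node per step, and node-specific transmission and clearance probabilities. On these, *Neighbor* with $K=1$ has inverse-polynomial loss and takes time $2^NN^{O(1)}$ (Proposition 1). Under randomized SETH, and once the polynomial bound on the horizon is large enough, an algorithm taking time $O((2-\varepsilon)^N)$ must sometimes lose almost the entire value (Proposition 3).

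### 1.2 Earlier lower bounds

Three lines of work are relevant.

The first concerns general compactly described control problems. Probabilistic propositional planning [12] and the control of queueing networks [13] are complete for exponential time, and restless bandits are PSPACE-hard [13]. These results use richer dynamics than SIS. Completeness also does not identify the base of the exponential, since reductions may enlarge an instance polynomially.

The second concerns epidemics. Drakopoulos, Ozdaglar and Tsitsiklis [5, 6] relate the budget needed for fast extinction to the cutwidth of the network. Computing the associated curing order is NP-hard, and Yi et al. [18] approximate it. Rosenkrantz et al. [16] prove hardness results for forecasting. We know of no earlier bound that identifies the optimal base for SIS management.

The third concerns SETH [9, 10]. Tight bounds in the number of vertices are scarce for problems specified by a graph, and for several classical problems there are formal barriers to proving them [2]. Our difficulty is that we cannot afford two nodes per variable, or one node per clause.

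Our proof adapts several known ideas: separation of time scales in Markov chains [15], the threshold between total infection rate and curing budget [5, 6], and amplification by repeated monotone voting [17].

## 2 MATERIAL AND METHODS

### 2.1 SIS-MDPs

We use the model of [14]. A state is $s\in\{0,1\}^N$, where $s_i=1$ means that node $i$ is infested. Given the state and the action $a$, nodes move independently. A susceptible node $i$ becomes infested with probability $1-\prod_{l\ne i}(1-s_lp_{li})$, and an infested node clears with probability $a_i$.

An action manages at most one node. The probability $a_i$ has one value when $i$ is managed and another, no larger, when it is not. Node $N$ is the *mainland* and never clears. In the initial state $s_0$, all nodes except the mainland are infested.

The reward is $1-s_N$ for *containment* and $\sum_i(1-s_i)$ for *eradication*, so its maximum $R_{max}$ is $1$ or $N$. We write $V_\pi$ for the value of a policy $\pi$ with discount factor $\gamma<1$, $\pi^*$ for an optimal policy, and
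$$\bar V_\pi=(1-\gamma)V_\pi(s_0).$$
For containment, $\bar V_\pi$ is the discounted fraction of time during which the mainland is protected.

### 2.2 Slow networks and the *Neighbor* algorithm

Let $p$ be the largest probability, over all nodes, states and actions, that a node changes in one step. For integers $c,C\ge1$, let $\mathcal S(c,C)$ be the class of instances in which:

- every $p_{li}$ with $l\ne i$ is positive;
- $\gamma$ and all $p_{li}$ and $a_i$ are rationals with denominators at most $N^C$, so that $1/(1-\gamma)\le N^C$;
- $(Np)^2\le N^{-c}(1-\gamma)$.

The last condition makes simultaneous changes unlikely over the whole horizon.

The *Neighbor* algorithm performs $H$ rounds of value iteration from zero, omitting transitions that change more than $K$ nodes. Let $V_H$ be the function it computes and $\pi_N$ the maximizing policy in its last round.

**Proposition 1.** *On $\mathcal S(c,C)$, the Neighbor algorithm with $K=1$ and $H=\lceil\ln(2N^c)/(1-\gamma)\rceil$ runs in time $2^NN^{O(1)}$ and satisfies*
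$$V_H\le V_{\pi_N}\le V_{\pi^*}\le V_H+\frac{R_{max}N^{-c}}{1-\gamma}.$$

The proof, in Appendix A, is a small variation on the analysis in [14]. This is the upper bound that we will match.

### 2.3 The Strong Exponential Time Hypothesis

SETH states that for every $\eta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas with $n$ variables cannot be decided in time $O(2^{(1-\eta)n})$. *Randomized SETH* makes the same statement for bounded-error algorithms.

We use the sparsification lemma [9, 10]. For fixed $k$ and $\eta>0$, it rewrites a $k$-CNF formula, in time $2^{\eta n}n^{O(1)}$, as a disjunction of at most $2^{\eta n}$ $k$-CNF formulas on the same variables. In each of them, every variable occurs a number of times bounded in terms of $k$ and $\eta$.

For the rest of Section 2, fix such a bounded-occurrence formula $\Phi$, an integer $w\in\{0,\dots,n\}$ and a constant integer $\ell\ge1$. A *solution* is a satisfying assignment $x$ whose number of ones $|x|$ equals $w$. Implied constants may depend on $k,\ell,c$ and the occurrence bound, and $n$ is sufficiently large. A rational is *simple* if its numerator and denominator are $n^{O(1)}$.

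Let $\omega$ be the largest odd integer at most $n^{1/40}$, and put
$$m=\omega^4,\qquad \delta=m^{-2},\qquad M=m^8\le n^{4/5}.$$

### 2.4 Layered networks

A *layered network* has $O(n)$ nodes. It consists of a *source* that never clears, layers $1,\dots,J$ with $J=O(1)$, and the mainland, which forms layer $J+1$.

Each node $i$ other than the source has a *rate* $f_i(s)=\sum_{l\ne i}f_{li}s_l$ with simple nonnegative coefficients. The source supplies constant terms. A node in layers $1,\dots,J$ is of one of two kinds:

- an *ephemeral* node has clearing rate $e_i(a)=1$ under every action;
- a *persistent* node has $e_i(a)=1$ if it is managed and $e_i(a)=0$ otherwise.

For the mainland, $e_N=0$.

Each layer is slower than the previous one by a large integer factor $\Theta$, which we choose last. Put $\Delta=\Theta^{-(J+2)}$. For node $i$ in layer $j$, set
$$p_{li}=\Delta\Theta^{-j}f_{li}+\Delta^2,\qquad a_i=\Delta\Theta^{-j}e_i(a),\qquad 1-\gamma=\Delta\Theta^{-(J+1)}.\tag{1}$$
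Transmission probabilities into the source equal $\Delta^2$. Bounds written $n^{O(1)}$ are independent of $\Theta$ and of the policy. A quantity is *negligible* if it is at most $n^{O(1)}/\Theta$.

Fix any policy, possibly randomized and history-dependent. Draw an independent time $t$ with probability $(1-\gamma)\gamma^t$, and let $(s,a)$ be the state and action at that time. **Expectations $\mathbb E$ in Sections 2 and 3 refer to this pair.** In particular, $\bar V_\pi$ is the expected reward. For any function $\varphi$ of the state, with $P$ the transition operator,
$$\gamma\,\mathbb E[P\varphi-\varphi]=(1-\gamma)\big(\mathbb E\varphi-\varphi(s_0)\big).\tag{2}$$

Let $\mathcal F_j$ be the collection of events determined by the layers with index greater than $j$, and let $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_j]$.

Write $X\lesssim Y$ if $\mathbb E[(X-Y)_+]$ is negligible, and $X\approx Y$ if this holds in both directions. A relation holds *on* an event if it holds after both sides are multiplied by its indicator. These relations can be chained, summed over polynomially many terms, multiplied by nonnegative variables of size $n^{O(1)}$, and passed through conditional expectations.

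Finally, with $s^i$ denoting $s$ with node $i$ flipped, define
$$L_j\varphi(s,a)=\sum_{i\text{ in layer }j}\big[(1-s_i)f_i(s)+s_ie_i(a)\big]\big(\varphi(s^i)-\varphi(s)\big).$$

**Lemma 1.** *Let $j\le J$. If $|\varphi|\le n^{O(1)}$ and $\varphi$ depends only on layers $j,j+1,\dots$, then $\mathbb E_j[L_j\varphi]\approx0$.*

*Proof.* By (1), a node in layer $j$ flips with probability $\Delta\Theta^{-j}$ times the bracket above, up to an error $n^{O(1)}\Delta^2$. Two or more nodes flip with probability at most $n^{O(1)}\Delta^2$. Dividing (2) by $\gamma\Delta$ gives, for every $\varphi$ of size $n^{O(1)}$,
$$\sum_{i=1}^{J+1}\Theta^{-i}\,\mathbb E[L_i\varphi]=\Theta^{-(J+1)}\big(\mathbb E\varphi-\varphi(s_0)\big)+O\big(n^{O(1)}\Theta^{-(J+2)}\big).\tag{3}$$
Let $\psi$ be the sign of $\mathbb E_j[L_j\varphi]$, which is a function of the layers after $j$. Apply (3) to $\psi\varphi$ and multiply by $\Theta^j$. The terms with $i<j$ vanish. The term $i=j$ equals $\mathbb E|\mathbb E_j[L_j\varphi]|$. All other terms are negligible. □

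We repeatedly combine this lemma with the tower property. Let $\Omega\in\mathcal F_j$, let $\lambda\ge0$ be a simple constant, and let $0\le\psi\le n^{O(1)}$ depend only on layers $j,j+1,\dots$. If $\mathbb E_{j-1}f\lesssim\lambda$ on $\Omega$, then $\mathbb E_j[f\psi]\lesssim\lambda\mathbb E_j\psi$ on $\Omega$. The same holds with $\gtrsim$.

For example, an ephemeral node $z$ in layer $j$ with rate $f$ has $L_jz=f(1-z)-z$. Hence, on $\Omega$,
$$\mathbb E_{j-1}f\lesssim\lambda\ \Longrightarrow\ \mathbb E_jz\lesssim\frac{\lambda}{1+\lambda},\qquad\text{and likewise with }\gtrsim.\tag{4}$$

### 2.5 A threshold gate

The budget lets an SIS network compare an average rate with 1. Let $f$ be a linear form with simple nonnegative coefficients, and let $\xi\in(0,1)$ be simple.

A *gate with input $f$ and precision $\xi$*, placed after layer $j$, begins with $D$ layers of $M$ persistent nodes each. Let $X_i$ be the number of infested nodes in the $i$th of these layers, and put
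$$f^{(1)}=f,\qquad f^{(i+1)}=\frac{4X_i}{\delta M}.$$
Each node in the $i$th layer has rate $f^{(i)}/M$. Layer $j'=j+D+1$ consists of one ephemeral *output* node $o$, with rate $f^{(D+1)}/\xi$. We put $\kappa=8/(\delta^2M)=8\delta^2$ and choose $D=O(1)$ so that $\kappa^D\le\xi^2$.

Let $\Gamma$ indicate that some $X_i$ is positive. The action *serves* the gate if, whenever $\Gamma=1$, it manages an infested node in the first layer with $X_i>0$.

**Lemma 2.** *Let $\Omega\in\mathcal F_{j'}$. All relations below are on $\Omega$.*

*(i) If $\mathbb E_jf\gtrsim1+\delta$, then $\mathbb E_{j'}o\gtrsim1-\xi$.*

*(ii) Let $B$ be a $\{0,1\}$-valued function of the state, and suppose that the gate is served on $\Omega\cap\{B=0\}$. Suppose also that $\mathbb E_jf\lesssim\lambda$ and $\mathbb E_jB\lesssim b$, for constants $\lambda,b\ge0$ with $\lambda+b\le1-\delta$. Then $\mathbb E_{j'}o\lesssim\xi$ and $\mathbb E_{j'}[(1-B)\Gamma]\lesssim2\lambda$.*

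*Proof.* Let $\tau_i$ indicate that an infested node of the $i$th layer is managed. Lemma 1, applied to $X_i$ and to $X_i(X_i+1)/2$, gives
$$\mathbb E_{j+i}\tau_i\approx\mathbb E_{j+i}\big[f^{(i)}(1-X_i/M)\big],\qquad \mathbb E_{j+i}[\tau_iX_i]\lesssim\mathbb E_{j+i}\big[f^{(i)}(X_i+1)\big].\tag{5}$$

(i) Suppose $\mathbb E_{j+i-1}f^{(i)}\gtrsim1+\delta$. Since $\tau_i\le1$, the first relation gives $\mathbb E_{j+i}X_i/M\gtrsim\delta/(1+\delta)\ge\delta/2$. Thus $\mathbb E_{j+i}f^{(i+1)}\gtrsim2\ge1+\delta$. Induction and (4) give the claim.

(ii) Put $\lambda_i=\kappa^{i-1}\lambda$. Then $\sum_i\lambda_i\le2\lambda$ and $b+\sum_i\lambda_i\le1-\delta/2$. Let $B_i$ indicate that $B+X_1+\dots+X_i>0$, so that $B_0=B$. We show by induction that
$$\mathbb E_{j+i-1}f^{(i)}\lesssim\lambda_i,\qquad \mathbb E_{j+i-1}B_{i-1}\lesssim b+\lambda_1+\dots+\lambda_{i-1}.$$
The case $i=1$ is the hypothesis.

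Serving the gate ensures $\tau_i\ge B_i-B_{i-1}$. By (5), $\mathbb E_{j+i}[B_i-B_{i-1}]\lesssim\lambda_i$, which advances the second bound.

Serving also ensures $\tau_iX_i\ge(1-B_{i-1})X_i$. The second relation in (5) then gives
$$(1-b-\lambda_1-\dots-\lambda_i)\,\mathbb E_{j+i}X_i\lesssim\lambda_i.$$
So $\mathbb E_{j+i}X_i\lesssim2\lambda_i/\delta$ and $\mathbb E_{j+i}f^{(i+1)}\lesssim\kappa\lambda_i$, which advances the first bound.

Now (4) gives $\mathbb E_{j'}o\lesssim\kappa^D/\xi\le\xi$. Summing the bounds on $B_i-B_{i-1}$ bounds $(1-B)\Gamma=B_D-B_0$. □

### 2.6 First construction: a tester for the formula

Consider layers $1,\dots,j$ whose rates involve only these layers and the source. A *rule* assigns to each state of these layers either one of their nodes or nothing. Let $B$ indicate that it names a node. An action *obeys* the rule if it manages the named node when $B=1$, and manages no node of these layers when $B=0$.

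Let $F$ be a linear form in these nodes with simple nonnegative coefficients, and let $\alpha,g>0$ be simple. The layers and the *signal* $F$ form an *$(\alpha,g,b)$-tester* if the following hold in every layered network that begins with them.

- **No solution.** Every policy has $\mathbb E_jF\gtrsim(1+g)\alpha$.
- **A solution exists.** There is a rule such that, for every policy and every $\Omega\in\mathcal F_j$ on which the action obeys the rule, $\mathbb E_jF\lesssim\alpha$ and $\mathbb E_jB\lesssim b$ on $\Omega$.

Thus $g$ is the relative gap between the two cases, and $b$ is the share of the budget that the rule uses. Decreasing $g$ preserves the definition.

We store an assignment $x$ in $n$ nodes and use one further node $u$. Other nodes can sense $(x,u)$ only through nonnegative linear forms. The next lemma shows that few such forms suffice.

**Lemma 3.** *In polynomial time one can construct:*

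- *a set $U$ of at most $4n/\ell+O(1)$ elements, called readers;*
- *linear forms $\mu_i(x,u)$, $i\in U$, with nonnegative integer coefficients of size $O(1)$;*
- *a family $\mathcal E$ of $q$-element subsets of $U$, called edges, where $q=O(1)$;*
- *a nonempty family $\mathcal R$ of $(\log n)^{O(1)}$ subsets of $U$;*
- *nonnegative integers $\sigma,\Psi_0\le n^{O(1)}$.*

*They have the following properties.*

*(a) For binary $x$ and $u$, $\sum_{e\in\mathcal E}\prod_{i\in e}\mu_i(x,u)=u\,h(x)$ for a function $h\ge0$. The function $\Psi(x)=h(x)+\sigma(n-|x|)$ equals $\Psi_0$ at solutions and is at least $\Psi_0+1$ elsewhere.*

*(b) A set $T\subseteq U$ with $|T|\le q$ meets every member of $\mathcal R$ if and only if $T\in\mathcal E$.*

The proof is in Appendix B. The network will evaluate $h$ through rare coincidences among readers. The term $\sigma(n-|x|)$ will be the cost of the effort spent keeping nodes susceptible.

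**Lemma 4.** *In polynomial time one can construct an $(\alpha,g,2/m)$-tester, for some simple $\alpha,g>0$, with at most $n+4n/\ell+O(M)$ nodes.*

*Proof.* Choose an integer $Q=n^{O(1)}$ that is at least $18$, $n$, $m+1$, $\sigma$, $|\mathcal E|$, $\max\Psi$ and $\max\sum_i\mu_i$. Put
$$\beta=Q^{-4},\qquad\rho=Q^{-q-9},\qquad\xi=\rho^{q+1}.$$
The layers, from fastest to slowest, are as follows.

| Layers | Nodes | Kind | Rate or input |
|---|---|---|---|
| $1$ | filters $\nu_R$, $R\in\mathcal R$ | ephemeral | $n\sum_{i\in R}z_i$ |
| $2,\dots,j'$ | gate with output $o$ | precision $\xi$ | $f=\sum_R\nu_R/(\lvert\mathcal R\rvert-\frac12)$ |
| $j'+1$ | readers $z_i$, $i\in U$ | ephemeral | $\rho\,\mu_i(x,u)$ |
| $j'+2$ | memory $x_1,\dots,x_n$ | persistent | $\beta$ |
| $j'+3$ | $u$ | persistent | $1/m$ |

The signal is
$$F=\frac{\sigma(1+1/m)}{\beta}\,u+\rho^{-q}o.$$

Given a solution $x^*$, the rule is the following. If $\Gamma=1$, serve the gate. Otherwise, if $u=1$, manage an infested memory node $i$ with $x_i^*=0$, or manage $u$ if there is no such node. Otherwise name nothing. Below, "under the rule" means on an event in $\mathcal F_{j'+3}$ on which the rule is obeyed.

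*Step 1: the gate recognizes edges.* Let $T$ be the set of infested readers. By (4),
$$\tfrac{n}{n+1}\mathbf 1\{T\cap R\ne\emptyset\}\lesssim\mathbb E_1\nu_R\lesssim\mathbf 1\{T\cap R\ne\emptyset\}.$$
Since $|\mathcal R|$ is polylogarithmic, Lemma 3(b) gives $\mathbb E_1f\gtrsim1+\delta$ on $\{T\in\mathcal E\}$, and $\mathbb E_1f\lesssim1-\delta$ on $\{|T|\le q,\ T\notin\mathcal E\}$. Also, $\mathbb E_1f\lesssim0$ on $\{T=\emptyset\}$.

Let $Y$ count the edges contained in $T$, and let $Y'=\binom{|T|}{q+1}$. Then
$$Y-|\mathcal E|Y'\le\mathbf 1\{T\in\mathcal E\},\qquad \mathbf 1\{T\in\mathcal E\text{ or }|T|>q\}\le Y+Y'.$$
By Lemma 2(i), every policy satisfies
$$\mathbb E_{j'}o\gtrsim Y-QY'-\xi.\tag{6}$$
Under the rule, Lemma 2(ii) with $B=0$ gives
$$\mathbb E_{j'}o\lesssim Y+Y'+\xi,\qquad\mathbb E_{j'}\Gamma\lesssim|T|.\tag{7}$$

*Step 2: the readers evaluate $h$.* For $I\subseteq U$ with $1\le|I|\le q+1$, write $z_I=\prod_{i\in I}z_i$, and put $z_\emptyset=1$. Lemma 1 gives
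$$\sum_{i\in I}(1+\rho\mu_i)\,\mathbb E_{j'+1}z_I\approx\sum_{i\in I}\rho\mu_i\,\mathbb E_{j'+1}z_{I\setminus\{i\}}.$$
By induction on $|I|$,
$$\mathbb E_{j'+1}z_I\approx\prod_{i\in I}\frac{\rho\mu_i}{1+\rho\mu_i}.$$
Since $\prod_{i\in I}(1+\rho\mu_i)^{-1}\ge1-\rho Q$ and $h\le Q$, we obtain
$$uh-\rho Q^2\lesssim\rho^{-q}\,\mathbb E_{j'+1}Y\lesssim uh,\qquad \mathbb E_{j'+1}Y'\lesssim(\rho Q)^{q+1},\qquad \mathbb E_{j'+1}|T|\lesssim\rho Q.$$
Our parameters satisfy $\rho Q^2+\rho Q^{q+2}+\rho\le\beta$ and $\rho Q\le\beta^2$. So (6) gives, for every policy,
$$\rho^{-q}\,\mathbb E_{j'+1}o\gtrsim uh(x)-\beta.\tag{8}$$
Under the rule, (7) gives
$$\rho^{-q}\,\mathbb E_{j'+1}o\lesssim uh(x)+\beta,\qquad\mathbb E_{j'+1}\Gamma\lesssim\beta^2.\tag{9}$$

*Step 3: susceptible memory nodes have a price.* Write $\bar{\mathbb E}=\mathbb E_{j'+3}$. Let $\tau$ indicate that an infested memory node is managed. Let $\iota$ indicate that $u=1$ and that neither $u$ nor an infested memory node is managed. Lemma 1, applied to $u|x|$ in the memory layer and to $u$ in the last layer, gives
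$$\bar{\mathbb E}[u\tau]\approx\beta\,\bar{\mathbb E}[u(n-|x|)],\qquad (1-\bar{\mathbb E}u)/m\approx\bar{\mathbb E}[u-u\tau-\iota].$$
Therefore
$$(1+1/m)\,\bar{\mathbb E}u\approx1/m+\beta\,\bar{\mathbb E}[u(n-|x|)]+\bar{\mathbb E}\iota.\tag{10}$$

*Step 4: the two cases.* Suppose there is no solution. By (10), $\bar{\mathbb E}u\gtrsim1/(m+1)$. Combining (8), (10) and Lemma 3(a),
$$\bar{\mathbb E}F\gtrsim\frac{\sigma}{m\beta}+\bar{\mathbb E}[u\Psi(x)]-\beta\gtrsim\frac{\sigma}{m\beta}+\frac{\Psi_0+1}{m+1}-\beta.$$

Now suppose $x^*$ is a solution, and work under the rule. Then $\iota\le\Gamma$, so (9) and (10) give $\bar{\mathbb E}u\lesssim1/(m+1)+2Q\beta$. A node with $x_i^*=1$ is never managed, so Lemma 1 gives $\bar{\mathbb E}[1-x_i]\approx0$ for it. Moreover,
$$u\mathbf 1\{x\ne x^*\}\le u\tau+\Gamma+\sum_{i:\,x_i^*=1}(1-x_i),$$
so $\bar{\mathbb E}[u\mathbf 1\{x\ne x^*\}]\lesssim2Q\beta$. Using (9), (10) and $\Psi(x^*)=\Psi_0\le Q$,
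$$\bar{\mathbb E}F\lesssim\frac{\sigma}{m\beta}+\bar{\mathbb E}[u\Psi(x)]+(\sigma+1)\beta\lesssim\frac{\sigma}{m\beta}+\frac{\Psi_0}{m+1}+6Q^2\beta.$$
Also $B\le\Gamma+u$, so $\bar{\mathbb E}B\lesssim2/m$.

Since $6Q^2\beta\le1/(3(m+1))$, we may take
$$\alpha=\frac{\sigma}{m\beta}+\frac{\Psi_0+1/3}{m+1},\qquad g=\frac1{3(m+1)\alpha}.\qquad\square$$

### 2.7 Second construction: an amplifier

The gap in Lemma 4 is only inverse-polynomial. We enlarge it by majority voting. Let $\mathrm{Maj}(\lambda)$ be the probability that a binomial variable with parameters $m$ and $\lambda/(1+\lambda)$ exceeds $m/2$. As $m$ is odd, $\mathrm{Maj}(1)=1/2$.

**Lemma 5.** *Let layer $j$ consist of $m$ ephemeral nodes with a common rate $f$, and let $Z$ count the infested ones. Let $\lambda\in[1,2]$ and $\Omega\in\mathcal F_j$. If $\mathbb E_{j-1}f\lesssim\lambda$ on $\Omega$, then $\mathbb E_j\mathbf 1\{Z>m/2\}\lesssim\mathrm{Maj}(\lambda)$ on $\Omega$. The same holds with $\gtrsim$.*

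The proof is in Appendix C. A gate that counts the votes needs nearly the whole budget, which it must share with the tester. We resolve this conflict by counting votes only when a rarely infested *probe* node is on.

**Lemma 6.** *From an $(\alpha,g,b)$-tester with $g\le\omega^{-2}$ and $b\le1/2$, one can construct in polynomial time an $(\alpha',\omega g,b+5/m)$-tester by adding $O(1)$ layers and $O(M)$ nodes.*

*Proof.* Let the tester have layers $1,\dots,j$ and signal $F$. Choose a simple $\rho\in(0,1/m]$ with $\rho\max F\le g\alpha/3$. Append, in this order:

1. a gate ending at layer $j'$, with output $o$, precision $\rho g$ and input $f=(1-\delta m)y+2\delta Z$;
2. a layer with one ephemeral probe $y$, with rate $\rho/(1-\rho)$;
3. a layer of $m$ ephemeral voters, each with rate $F/((1+g/3)\alpha)$, of which $Z$ are infested.

The new signal is $o$, and $\alpha'=\rho(1/2+g)$.

By (4), $\mathbb E_{j'+1}y\approx\rho$. If $y=0$, then $f\le2/m$. If $y=1$, then $f=1+\delta(2Z-m)$, which is at least $1+\delta$ when $Z>m/2$ and at most $1-\delta$ otherwise.

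*No solution.* Since $(1+g)/(1+g/3)\ge1+g/2$, Lemmas 2(i) and 5 give
$$\mathbb E_{j'+2}\,o\gtrsim\rho\,\mathrm{Maj}(1+g/2)-\rho g.$$
The derivative of $\Pr(\mathrm{Bin}(m,\theta)>m/2)$ with respect to $\theta$ is
$$m\binom{m-1}{(m-1)/2}\big(\theta(1-\theta)\big)^{(m-1)/2}.$$
For $|\theta-1/2|\le m^{-1/2}$, this is at least a positive constant times $\sqrt m=\omega^2$. The odds $1+g/2$ correspond to $\theta=1/2+g/(8+2g)$, which lies in that range. Hence $\mathrm{Maj}(1+g/2)\ge1/2+4\omega g$ for large $n$, and
$$\mathbb E_{j'+2}\,o\gtrsim\rho(1/2+3\omega g)\ge(1+\omega g)\alpha'.$$

*A solution exists.* The new rule is as follows. When $y=1$, serve only the new gate. When $y=0$, follow the old rule, and serve the new gate if the old rule names nothing. Work on an event $\Omega\in\mathcal F_{j'+2}$ on which the new rule is obeyed.

The old rule is obeyed on $\Omega\cap\{y=0\}\in\mathcal F_j$. Thus $\mathbb E_jF\lesssim\alpha+y\max F$, and $\mathbb E_{j'+1}F\lesssim(1+g/3)\alpha$. By Lemma 5, $\mathbb E_{j'+2}\mathbf 1\{Z>m/2\}\lesssim1/2$.

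Apply Lemma 2(ii) twice. On $\{y=0\}$, use the old indicator $B$ and $\lambda=2/m$. On $\{y=1,\ Z<m/2\}$, use $B=0$ and $\lambda=1-\delta$. This gives
$$\mathbb E_{j'}o\lesssim y\mathbf 1\{Z>m/2\}+\rho g,$$
so $\mathbb E_{j'+2}\,o\lesssim\alpha'$.

The indicator that the new rule names a node is at most $y+(1-y)\big(B+(1-B)\Gamma\big)$. Its expectation under $\mathbb E_{j'+2}$ is $\lesssim\rho+b+4/m\le b+5/m$. □

## 3 RESULTS

We first state the reduction, which uses no complexity assumption.

**Proposition 2.** *Fix $k,\ell,c$ and a bound on the occurrences of each variable. There are a constant $C$ and a deterministic polynomial-time algorithm with the following property. Given such a $k$-CNF formula with $n$ variables, $n$ sufficiently large, and $w\in\{0,\dots,n\}$, it outputs a containment instance in $\mathcal S(c,C)$ with $n\le N\le(1+5/\ell)n$ such that:*

- *$\bar V_{\pi^*}\ge1-N^{-c}$ if the formula has a satisfying assignment with exactly $w$ ones;*
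- *$\bar V_{\pi^*}\le N^{-c}$ otherwise.*

*Proof.* Start from Lemma 4 and apply Lemma 6 until the gap exceeds $\omega^{-2}$. The initial gap is at least $n^{-O(1)}$ and $\omega\ge n^{1/40}-2$, so $O(1)$ applications suffice. After decreasing the gap, we have an $(\alpha,g,b)$-tester with $g=m^{-1/2}$ and $b=O(1/m)$.

Put $\zeta=(6n)^{-c}/3$. Append a gate with precision $\zeta^2$, output $o$ and input
$$\frac{(1+\delta)F}{(1+g)\alpha}.$$
Give the mainland the rate $o/\zeta$. The number of nodes is at most $n+4n/\ell+O(n^{4/5})\le(1+5/\ell)n$, so $3\zeta\le N^{-c}$. Applying (3) to $\varphi=s_N$ gives
$$\mathbb E s_N\approx\zeta^{-1}\,\mathbb E[(1-s_N)o].\tag{11}$$

If there is a solution, follow the tester's rule, and serve the last gate whenever the rule names nothing. For large $n$ we have $b+(1+\delta)/(1+g)\le1-\delta$. Lemma 2(ii) therefore gives $\mathbb Eo\lesssim\zeta^2$, and (11) gives $\mathbb Es_N\lesssim\zeta$.

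If there is no solution, Lemma 2(i) gives $\mathbb E[1-o]\lesssim\zeta^2$ under every policy. By (11),
$$\mathbb E[1-s_N]\le\mathbb E[(1-s_N)o]+\mathbb E[1-o]\lesssim\zeta+\zeta^2.$$

It remains to choose $\Theta$. No layer or rate depends on it. By (1), $p\le n^{O(1)}\Delta$ and $\Delta^2/(1-\gamma)=1/\Theta$, so $(Np)^2/(1-\gamma)$ is negligible. Take $\Theta$ to be a fixed power of $n$, large enough that this quantity and the negligible errors in the two cases are at most $\zeta$. Both value bounds follow. The network is complete, and all parameters in (1) have polynomial denominators. Hence the instance lies in $\mathcal S(c,C)$ for a constant $C$. □

A *planner with time $t(N)$* may spend time $t(N)$ preprocessing an instance and time $t(N)$ choosing each action. It may be randomized and may remember the history. This covers both offline and online algorithms.

**Proposition 3.** *Fix $\varepsilon\in(0,1)$, an integer $c\ge1$, and either the containment or the eradication objective.*

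*(a) Under SETH, there is a $C$ such that no deterministic algorithm with time $O((2-\varepsilon)^N)$ distinguishes $\bar V_{\pi^*}\ge1-N^{-c}$ from $\bar V_{\pi^*}\le N^{-c}$ on $\mathcal S(c,C)$.*

*(b) Under randomized SETH, there is a $C$ such that no planner with time $O((2-\varepsilon)^N)$ achieves $\bar V_\pi\ge N^{-c}$ on all instances of $\mathcal S(c,C)$ with $\bar V_{\pi^*}\ge1-N^{-c}$. Nor can such a planner guarantee $\bar V_\pi\ge N^{-c}\bar V_{\pi^*}$ on $\mathcal S(c,C)$.*

*Proof.* Choose $\ell$ and $\eta>0$ with
$$2^\eta(2-\varepsilon)^{1+5/\ell}\le2^{1-2\eta}.$$
Let $k$ be given by the relevant hypothesis for this $\eta$. Sparsify an arbitrary $k$-CNF formula. Apply Proposition 2, with $c+3$ in place of $c$, to each resulting formula and each $w$. This gives at most $(n+1)2^{\eta n}$ containment instances in one class $\mathcal S(c+3,C)\subseteq\mathcal S(c,C)$. If the formula is satisfiable, one of them has $\bar V_{\pi^*}\ge1-N^{-c-3}$. Otherwise all have $\bar V_{\pi^*}\le N^{-c-3}$.

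For eradication, additionally set $p_{Ni}=\Delta$ for every $i\ne N$. This changes nothing before the mainland is infested, so containment values are unchanged. The bound $p\le n^{O(1)}\Delta$ also remains valid. The eradication reward is at least $1-s_N$, so the high value is preserved.

To bound the low value, consider $\varphi=s_N(1-s_i)$. In one step it falls from 1 to 0 with probability at least $\Delta$. It rises from 0 to 1 only if the mainland becomes infested or node $i$ clears, which has probability at most $n^{O(1)}\Delta/\Theta$. Since $\varphi(s_0)=0$, (2) gives $\mathbb E[P\varphi-\varphi]\ge0$, so $\mathbb E\varphi$ is negligible. The eradication reward is at most
$$N(1-s_N)+\sum_{i\ne N}s_N(1-s_i).$$
Enlarging $\Theta$ and $C$ if needed, the modified instances remain in the class, and the low value is at most $2N^{-c-2}\le N^{-c-1}$.

For either objective, an algorithm as in (a) would now decide satisfiability in time $2^{(1-2\eta)n}n^{O(1)}$. This contradicts SETH.

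A planner with either guarantee in (b) has $\bar V_\pi\ge N^{-c}/2$ on the high instances. Every planner has $\bar V_\pi\le N^{-c-1}$ on the low ones. Simulate the planner for $N^{C+1}$ steps, after which the remaining normalized return is at most $Ne^{-N}$. Normalized returns lie in $[0,N]$. By Hoeffding's inequality, polynomially many independent runs separate the two cases with error probability at most $4^{-n}$. A union bound over the instances gives a bounded-error satisfiability algorithm with time $2^{(1-2\eta)n}n^{O(1)}$, contradicting randomized SETH. □

For $c\ge2$ and large $N$, Proposition 1 shows that *Neighbor* performs the task in (a), and the first task in (b), in time $2^NN^{O(1)}$. The base 2 is therefore optimal for both tasks under the stated hypotheses.

## 4 DISCUSSION

Slow dynamics affect the two curses of dimensionality considered in [14] very differently. On our networks, $N+1$ successors per state are enough for near-optimal management. Yet under SETH, even a very rough estimate of the value at a single state requires time comparable to listing all states. Under randomized SETH, an online *Neighbor* algorithm or a refinement of *Continuous* cannot both lower the base 2 and guarantee an inverse-polynomial fraction of the optimum at every polynomial horizon.

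The difficulty lies in finding a good policy. In our satisfiable instances, a near-optimal containment policy is specified by the $n$ bits of $x^*$, and each of its actions can be computed in polynomial time.

The result has limits. It is conditional, asymptotic and worst-case, so it does not conflict with the good performance reported in [14] for the Torres Strait. Our networks are directed and their rates span many orders of magnitude. Some nodes clear spontaneously, the source and the mainland cannot be cleared, and one node is managed at a time. The exponent $C$ is large and depends on $\varepsilon$ and $c$. Some growth of the horizon is necessary for the containment gap: with fixed $\gamma$ and fixed additive accuracy, sparse sampling [11] takes polynomial time per decision.

It remains open whether the base 2 is also necessary for symmetric transmission, or for rates that lie within a constant factor of one another. Restrictions of this kind are natural places to look for faster algorithms with guarantees.

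## A PROOF OF PROPOSITION 1

There are $2^N$ states, $N+1$ actions, $N+1$ retained successors and polynomially many rounds. All numbers have polynomially many bits. This gives the running time.

Let $\mathcal T_\pi$ be the Bellman operator of a stationary policy, and $\widetilde{\mathcal T}_\pi$ its truncated version. Rewards are nonnegative, so the iterates $V_t$ are nonnegative and nondecreasing in $t$. Hence
$$V_H=\widetilde{\mathcal T}_{\pi_N}V_{H-1}\le\mathcal T_{\pi_N}V_H.$$
Iterating $\mathcal T_{\pi_N}$ gives $V_H\le V_{\pi_N}$.

In the other direction, $V_H\ge\widetilde{\mathcal T}_{\pi^*}^H0$. The right side is the reward that $\pi^*$ collects before time $H$ and before any transition that changes two or more nodes. Such a transition occurs among the first $t$ with probability at most $t(Np)^2/2$. Therefore
$$V_{\pi^*}-V_H\le\frac{R_{max}\gamma^H}{1-\gamma}+\frac{R_{max}(Np)^2}{2}\sum_{t\ge0}t\gamma^t\le\frac{R_{max}N^{-c}}{1-\gamma}.\qquad\square$$

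## B PROOF OF LEMMA 3

**Few linear forms.** Put $d=k2^\ell$. Split the variables into blocks of $\ell$, and the blocks into groups of $d$, padding with constant zeros. The *value* of a block is the integer it represents in binary, which is a linear form in $x$.

By interpolation, each bit is a rational polynomial of degree less than $2^\ell$ in the value of its block. The indicator that a clause is violated is therefore a polynomial of degree at most $d$ in the values of the blocks it meets.

For a group with block values $y_1,\dots,y_d$, introduce the $2d$ labelled forms
$$v_i=\sum_{t=1}^d i^{\,t-1}y_t,\qquad i=1,\dots,2d.$$
By the Vandermonde determinant, any $d$ of them span $y_1,\dots,y_d$.

Every monomial of degree $t\le d$ in block values is a rational combination of products of $t$ *distinct* forms from the groups involved. This follows by induction on $t$. To multiply a product of $t-1$ distinct forms by a block value, express that value through $d$ forms of its group that are absent from the product. (See [3] for the general theory of such spans.)

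Let $\mathrm{viol}(x)$ be the number of violated clauses. A clause can sit within its groups in only $O(1)$ ways, and each group meets $O(1)$ clauses. Clearing denominators thus gives a constant integer $\Lambda\ge1$ and an identity on $\{0,1\}^n$,
$$\Lambda\,\mathrm{viol}(x)=c_\emptyset+\sum_{I\in\mathcal I}c_I\prod_{v\in I}v(x).$$
Here $\mathcal I$ is a family of sets of between 1 and $d$ forms, and each form lies in $O(1)$ of these sets. The coefficients are integers, with $|c_I|=O(1)$ and $|c_\emptyset|=O(n)$. By allowing zero coefficients, we ensure that $\mathcal I$ contains every singleton and at least one pair.

**Positive coefficients.** Let the positive integer $W=O(1)$ bound the coefficients of all forms $v$ in the variables $x$. Put
$$v^+=v,\qquad v^-=W|x|-v.$$
Both have nonnegative coefficients.

Let $\bar c=1+\max_{I\in\mathcal I}|c_I|$. For each $I\in\mathcal I$ and each choice of signs on $I$, form the product of the corresponding $v^\pm$. Give it weight $\bar c+c_I$ if all signs are positive, and weight $\bar c$ otherwise. All weights lie in $\{1,\dots,2\bar c\}$. Let $h$ be the weighted sum of these products. Since $v^++v^-=W|x|$,
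$$h(x)=G(|x|)+\Lambda\,\mathrm{viol}(x)-c_\emptyset,\qquad G(z)=\bar c\sum_{I\in\mathcal I}(Wz)^{|I|}.$$

Put $\sigma=G'(w)$ and $\Psi_0=G(w)+\sigma(n-w)-c_\emptyset$. The polynomial $G$ has nonnegative integer coefficients, and its linear coefficient is at least $2n/\ell$. Thus $\sigma\ge0$ and $\Psi_0\ge2n^2/\ell-O(n)\ge0$. Also $G''\ge2$ on $[0,\infty)$, so
$$\Psi(x)-\Psi_0=G(|x|)-G(w)-G'(w)(|x|-w)+\Lambda\,\mathrm{viol}(x)\ge(|x|-w)^2+\mathrm{viol}(x).$$
This difference is zero at solutions and at least 1 elsewhere.

**Readers and edges.** Create one *ordinary* reader for each $v^+$ and each $v^-$. There are at most $4n/\ell+4d$ of them. Add $2\bar c$ *weight* readers with forms $u,2u,\dots,2\bar cu$, and $d$ *padding* readers with form $u$.

Each weighted product defines an edge of size $q=d+1$. The edge consists of the product's ordinary readers, the reader for its weight, and the first $d-|I|$ padding readers. Distinct products give distinct edges. This proves (a). Note that every edge contains an ordinary reader, and every ordinary reader lies in $O(1)$ edges.

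**Recognizing edges.** The following is a hypergraph analogue of Alon's covering for complements of sparse graphs [1], made explicit by hashing modulo primes [8].

Number the readers $1,\dots,|U|$, and let $C_0$ be a large constant. Take each of the first $\lceil C_0\log n\rceil$ primes, and each set of at most $q$ residues modulo that prime. Let $U_0$ be the set of readers with those residues. Obtain $U_1$ from $U_0$ by deleting every ordinary reader that lies in an edge contained in $U_0$. Put $U\setminus U_1$ into $\mathcal R$. This gives $(\log n)^{O(1)}$ sets. No $U_1$ contains an edge, so every edge meets every member of $\mathcal R$.

Conversely, suppose $|T|\le q$ and $T\notin\mathcal E$. Let $T^+$ be the union of $T$ with all edges through its ordinary readers. Then $|T^+|=O(1)$, so the product of the positive pairwise differences in $T^+$ has $O(\log n)$ prime factors. One of our primes therefore gives distinct residues to all elements of $T^+$.

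Use this prime and the residues of $T$, so that $U_0\cap T^+=T$. If a reader of $T$ were deleted because of an edge $e$, then $e\subseteq U_0\cap T^+=T$. This would force $T=e$, a contradiction. Hence $T\subseteq U_1$, and $T$ misses $U\setminus U_1$. This proves (b). □

## C PROOF OF LEMMA 5

We use the solution of the binomial Stein equation [7] as a test function. Let $b_0,\dots,b_m$ be the binomial probabilities with parameters $m$ and $\lambda/(1+\lambda)$, and let $\chi(z)=\mathbf 1\{z>m/2\}$. For $0\le z<m$, put
$$S_z=\sum_{t\le z}b_t\big(\mathrm{Maj}(\lambda)-\chi(t)\big),\qquad v_z=\frac{S_z}{\lambda(m-z)b_z}=\frac{S_z}{(z+1)b_{z+1}}.$$
Put $v_{-1}=v_m=0$.

The function $\chi$ is nondecreasing and has mean $\mathrm{Maj}(\lambda)$, so
$$0\le S_z\le\min\Big(\sum_{t\le z}b_t,\ \sum_{t>z}b_t\Big).$$
By unimodality, either $b_t\le b_z$ for all $t\le z$, or $b_t\le b_{z+1}$ for all $t>z$. In each case, one of the two expressions for $v_z$ gives $0\le v_z\le m$.

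Taking differences of $S_z$ shows that, for $0\le z\le m$,
$$\lambda(m-z)v_z-zv_{z-1}=\mathrm{Maj}(\lambda)-\chi(z).$$
The function $\varphi=\sum_{z<Z}v_z$ is bounded by $m^2$ and satisfies
$$L_j\varphi=\mathrm{Maj}(\lambda)-\chi(Z)+(f-\lambda)(m-Z)v_Z.$$
By Lemma 1,
$$\mathbb E_j\chi(Z)\approx\mathrm{Maj}(\lambda)+\mathbb E_j\big[(\mathbb E_{j-1}f-\lambda)(m-Z)v_Z\big].$$
Since $0\le(m-Z)v_Z\le m^2$, both claims follow. □
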